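# Harmless priors: sharp tail limits for a non-negative prior sample size in the normal model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prior sample size of Reimherr, Meng and Nicolae is negative when a prior makes the posterior less accurate than a baseline prior would. We determine how light the tails of a prior can be if this never happens, whatever the true parameter. The setting is a $d$-variate normal mean with identity covariance, a flat baseline, and losses that increase with Euclidean error. For $d\ge3$, the fastest possible decay of the Gaussian-smoothed prior is $|\theta|^{-a}$, where $a$ depends on the protection required:

- For posterior mean squared error, $a=3(d-2)$.
- For all losses simultaneously, $a$ is the root $a_d\in(d-2,d-1)$ of an explicit equation.
- If the errors may also follow any spherically symmetric law, $a=d-2$.

All three exponents are attained. Hence a proper prior can be harmless for mean squared error exactly when $d\ge4$, and no proper prior is harmless for all losses. The priors that give the third kind of protection at every sample size are exactly the superharmonic ones. Under such a prior, a posterior draw is stochastically closer to the truth than it is under the flat prior.

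## 1. Motivation and Illustration

Reimherr, Meng and Nicolae (2021), hereafter RMN, measure the impact of a prior by a number $M(k)$. It is the number of observations that must be added to a baseline analysis of $k$ data points to match the expected posterior loss obtained with the prior. When $M(k)<0$, the prior has cost the analyst data.

Their main theorem gives an asymptotic formula for $M(k)$ under quadratic loss, for priors that behave like conjugate ones. The formula turns negative once the prior center is far enough from the truth. They leave other losses and misspecified likelihoods for future work.

This paper asks how far the harmful regime can be removed. Call a prior *harmless* if $M(k)\ge0$ at every true parameter value. Can a harmless prior be proper? Can it stay harmless when the loss is changed, or when the likelihood is wrong? For a normal mean we answer these questions with lower bounds and matching constructions, all at finite sample sizes.

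### 1.1 Building on prior sample size and on shrinkage

Related measures of prior impact were developed by Wiesenfarth and Calderazzo (2020), Neuenschwander et al. (2020) and Jones et al. (2022). Their purpose is to assess a given prior. Our question concerns all priors at once, and its closest relatives are in the shrinkage literature.

Stein (1981) showed that superharmonic priors give minimax posterior means under quadratic loss. Strawderman (1971) found proper priors with minimax posterior means for $d\ge5$. Fourdrinier et al. (1998) and Bhagwat et al. (2026) give further constructions. For predictive densities, see Komaki (2001) and George et al. (2006) under Kullback–Leibler loss. Maruyama and Ohnishi (2016) treat the harmonic prior under $\alpha$-divergences, with a restriction on the variance ratio.

Hwang (1985) studied domination under all increasing losses simultaneously and showed that it is equivalent to stochastic domination of the error. Brown and Hwang (1989) proved that, with identity covariance, no estimator dominates the sample mean in this sense, in any dimension.

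RMN's criterion evaluates a random draw from the posterior, so these results do not decide our questions. We find that simultaneous domination is possible for posterior draws, and that every non-constant superharmonic prior achieves it. To our knowledge this theorem and the sharp exponents $3(d-2)$ and $a_d$ are new.

### 1.2 What the normal model suggests

With $k$ observations from $N_d(\theta_0,I)$ and the prior $N_d(0,I/n_0)$, the expected posterior mean squared error (MSE) is
$$
\frac{d(2k+n_0)+n_0^2|\theta_0|^2}{(k+n_0)^2}.
$$
The flat prior gives $2d/k$. Thus $M(k)\to-k$ as $|\theta_0|\to\infty$, and a harmless prior needs heavier tails.

An informal argument suggests how much heavier. A posterior draw is most likely to make a large error $z$ when the sample mean supplies half of it. For a slowly varying prior $\pi$, the density of that error, relative to its density under the flat prior, is therefore about
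$$
\pi(\theta_0+z)/\pi(\theta_0+z/2).
$$
To control every loss, this ratio should average to at most one on every large sphere $|z|=t$. When $\pi(\theta)=|\theta|^{-a}$, the critical sphere turns out to be the one on which $\theta_0+z$ can reach the pole of the prior. That sphere determines $a_d$.

Section 2 gives the definitions and Section 3 the theorems. Section 4 applies them to familiar priors, and Section 5 discusses their scope. The proofs are in the appendices.

## 2. A Formulation of Harmlessness

### 2.1 The risk comparison

The working model is $X_1,\dots,X_k\overset{\text{iid}}{\sim}N_d(\theta,I)$, and $\theta_0$ is the true value. Write $\phi_v$ for the $N_d(0,vI)$ density and $Z$ for a standard normal vector.

**Assumption 1.** The prior $\pi$ is a non-zero measure on $\mathbb R^d$ with $\int e^{-\epsilon|\theta|^2}\pi(d\theta)<\infty$ for every $\epsilon>0$.

This assumption is in force throughout. It holds for all proper priors, all bounded densities and all positive superharmonic densities. It makes the smoothed prior $m_v=\pi*\phi_v$ finite, positive and smooth for every $v>0$.

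Let $\tilde\theta$ be a draw from the posterior and put $W=|\tilde\theta-\theta_0|$. Probabilities involving $W$ average over both the data and the draw. Let $W_b$ be the same quantity under the flat baseline $\pi_b$.

A *loss* is a non-decreasing function $\rho:[0,\infty)\to[0,\infty)$ of at most polynomial growth that is not constant on $(0,\infty)$. RMN's risk and prior sample size are then given by
$$
U_\pi(k)=E\rho(W),\qquad U_{\pi_b}(k+M(k))=U_\pi(k).
$$
Their MSE measure corresponds to $\rho(t)=t^2$. The baseline risk $E\rho(\sqrt{2/k}\,|Z|)$ is strictly decreasing in $k$, so $M(k)$ has the sign of $U_{\pi_b}(k)-U_\pi(k)$.

We call $\pi$ **harmless** for $\rho$ at sample size $k$ if
$$
U_\pi(k)\le U_{\pi_b}(k)\qquad\text{for every }\theta_0\in\mathbb R^d.
$$
We also use this definition when the errors $X_i-\theta_0$ have a law other than $N_d(0,I)$. Both posteriors are then computed from the working model, and both risks are evaluated under the true law. Unless another law is specified, the working model is correct.

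### 2.2 The critical exponent

Let $d\omega$ be the uniform probability measure on the unit sphere, and let $e_1$ be the first coordinate vector. Define
$$
J(a,t)=\int\left(\frac{|e_1+t\omega/2|}{|e_1+t\omega|}\right)^{a}d\omega
=\int\left(\frac12+\frac{2-t^2}{4|e_1+t\omega|^2}\right)^{a/2}d\omega. \tag{2.1}
$$
Put $J(a)=J(a,1)$. Equivalently,
$$
J(a)=E\left(\frac12+\frac1{16B}\right)^{a/2},\qquad B\sim\mathrm{Beta}\left(\frac{d-1}2,\frac{d-1}2\right).
$$

**Lemma 1.** *Let $d\ge3$.*

*(i) The equation $J(a)=1$ has a unique positive root $a_d$. It satisfies $d-2<a_d<d-1$ and $J'(a_d)>0$.*

*(ii) If $0<a\le a_d$, then $J(a,t)\le1$ for all $t\ge0$.*

*(iii) As $d\to\infty$, $d-1-a_d\sim 2^{1-d}/\mathrm B\big(\tfrac12,\tfrac{d-1}2\big)$, where $\mathrm B$ is the beta function. This is of order $2^{-d}\sqrt d$.*

The proof is in Appendix D.

## 3. Theoretical Results

The lower bounds need harmlessness at only one sample size. The prior need not be symmetric or have a density.

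**Theorem 1.** *Fix $k\ge1$. If $d\le2$, only the flat prior is harmless for MSE. If $d\ge3$, there is a constant $c>0$, depending on $\pi$ and $k$, such that*
$$
m_{2/k}(x)\ge c\,(1+|x|)^{-a}\qquad\text{for all }x\in\mathbb R^d \tag{3.1}
$$
*in each of the following cases.*

*(A) $\pi$ is harmless for MSE, and $a=3(d-2)$.*

*(B) $\pi$ is harmless for $\rho(t)=t^p$ for every positive even integer $p$, and $a=a_d$.*

*(C) $\pi$ is harmless for MSE under $N_d(0,\sigma^2I)$ errors for every $\sigma>0$, and $a=d-2$.*

To attain the first two bounds, consider the densities
$$
\pi_{a,A}(\theta)=(A^2+|\theta|^2)^{-a/2},\qquad A>0.
$$
For these priors, $m_{2/k}(x)$ is of exact order $(1+|x|)^{-a}$.

**Theorem 2.** *Let $d\ge3$ and $\pi=\pi_{a,A}$.*

*(A) Let $0<a\le3(d-2)$ and $0<p_0<\infty$. There is $A_0=A_0(a,d,p_0)$ such that, for $A\ge A_0$, we have $M(k)>0$ for every $\theta_0$, every $k\ge1$ and every loss $t^p$ with $0<p\le p_0$.*

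*(B) Let $0<a\le a_d$. There is $A_0=A_0(a,d)$ such that, for $A\ge A_0$,*
$$
\Pr(W>T)<\Pr(W_b>T)\qquad\text{for all }T>0,\ \theta_0\in\mathbb R^d,\ k\ge1.
$$
*In particular, $M(k)>0$ for every loss.*

Both ranges include their endpoints. For the third kind of protection we can identify all the priors that provide it.

**Theorem 3.** *Let $d\ge3$. The following statements are equivalent.*

*(i) $\pi$ has a superharmonic density.*

*(ii) For every $k\ge1$, every $\theta_0$ and every spherically symmetric error law,*
$$
\Pr(W>T)\le\Pr(W_b>T)\qquad\text{for all }T>0. \tag{3.2}
$$

*(iii) For every $k\ge1$ and $\sigma>0$, $\pi$ is harmless for MSE under $N_d(0,\sigma^2I)$ errors.*

*If the density in (i) is not constant, then (3.2) is always strict.*

Stein's prior $|\theta|^{2-d}$ therefore attains the bound in Theorem 1(C). Statement (ii) requires no moments of the errors and no symmetry of the prior.

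**Corollary.** *Fix $k\ge1$. A proper prior that is harmless for MSE exists if and only if $d\ge4$. In every dimension, each proper prior has $M(k)<0$ for some $\theta_0$ and some loss $t^p$ with $p$ even.*

*Proof.* The integral of $m_{2/k}$ is the total mass of $\pi$, and the right side of (3.1) is not integrable when $a\le d$. This applies to $a=3(d-2)$ when $d=3$, and to $a=a_d$ for all $d\ge3$. Theorem 1 covers $d\le2$ directly. For $d\ge4$, take $a=d+1$ in Theorem 2(A). ∎

## 4. Illustrations

The table lists the three sharp exponents. The values of $a_d$ are numerical approximations and are not used in the proofs.

| Protection required | Exponent | $d=3$ | $d=4$ | $d=5$ | $d=6$ |
|---|---|---|---|---|---|
| MSE | $3(d-2)$ | 3 | 6 | 9 | 12 |
| All losses | $a_d$ | 1.56 | 2.80 | 3.91 | 4.96 |
| All losses and all spherical errors | $d-2$ | 1 | 2 | 3 | 4 |

**Example 1: Student and Cauchy priors.** The spherical Student prior with $\nu$ degrees of freedom has $a=d+\nu$. It can be made harmless for MSE by a choice of scale if and only if $\nu\le2d-6$.

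RMN's application uses a univariate Cauchy prior. In the normal model that prior is harmful somewhere, whatever its scale. So is any product of such priors, because MSE adds over coordinates. A sufficiently wide spherical Cauchy prior, however, is helpful everywhere for MSE once $d\ge4$.

Appendix B also gives the size of the gain. For fixed $0<a\le3(d-2)$ and a fixed loss $t^p$,
$$
M(k)=\frac{a\{3dA^2+(3d-6-a)|\theta_0|^2\}}{2d\,(A^2+|\theta_0|^2)^2}\left\{1+O\left(\frac1{kA^2}\right)\right\} \tag{4.1}
$$
as $kA^2\to\infty$, uniformly in $\theta_0$.

**Example 2: Several prior guesses.** For $d\ge3$ and any points $\mu_1,\dots,\mu_n$, the prior $\sum_j|\theta-\mu_j|^{2-d}$ is superharmonic. It is of the multiple shrinkage type of George (1986). By Theorem 3, its prior sample size is positive for every loss, even when all the guesses are badly wrong.

The gain need not be small. Take a single guess equal to $\theta_0$ and a loss $t^p$. Scale invariance then shows that $M(k)/k$ is a positive constant.

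## 5. Discussion

### 5.1 Is the improvement specific to the loss?

RMN stress that prior sample size is relative to the chosen measure of uncertainty. Our results show how much this matters for its sign.

A superharmonic prior is harmless for every loss. A proper prior can be harmless for any bounded range of power losses when $d\ge4$, but never for all of them. Since $a_d$ is within one of $d-2$, protection against all losses already requires tails almost as heavy as those of Stein's prior.

Theorem 3 is consistent with the theorem of Brown and Hwang. Our benchmark is the flat posterior draw $\bar X_k+Z/\sqrt k$, whereas theirs is $\bar X_k$.

### 5.2 Limitations and open problems

The working likelihood is normal with known covariance, and the losses are radial. A general known covariance is covered by measuring error in Mahalanobis distance. We have not treated unknown covariance or other working models.

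The thresholds $A_0$ in Theorem 2 are not made explicit. The exponent $3(d-2)$ is sharp for every bounded family of powers that includes $p=2$, but we have not proved a matching lower bound for a single power $p\ne2$.

## Appendix A. Proof of Theorem 1

We use the following standard facts about a positive superharmonic function $u$ on $\mathbb R^d$ (Armitage and Gardiner, 2001).

- It is constant if $d\le2$, and it satisfies $u(x)\ge c(1+|x|)^{2-d}$ if $d\ge3$.
- It dominates its ball averages and its Poisson integrals.
- Its spherical means are finite and non-increasing in the radius.
- Unless it is constant, it does not attain its infimum.

Replacing $\theta$ by $\sqrt k\,\theta$ reduces the problem to $k=1$. Put $m=m_1$ and $\ell=\log m$.

The inequalities $|\theta|^2/2-|x|^2\le|x-\theta|^2\le2|x|^2+2|\theta|^2$ and Assumption 1 give
$$
|\ell(x)|\le C(1+|x|^2),\qquad E\big[e^{|\tilde\theta|^2/8}\mid X=x\big]\le e^{C(1+|x|^2)}.
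$$
Hence all posterior moments grow at most polynomially in $x$. The derivatives of $\ell(x)+|x|^2/2$ are posterior cumulants, so all derivatives of $\ell$ have polynomial growth. This justifies differentiating under the expectation and integrating by parts below.

Define $g(\theta)=E\ell(\theta+Z)$. By Jensen's inequality,
$$
m_2\ge e^{g}. \tag{A.1}
$$

**Part (A) and the case $d\le2$.** The posterior mean is $x+\nabla\ell(x)$, and the posterior covariance has trace $d+\Delta\ell(x)$. Gaussian integration by parts, as in Stein (1981), gives
$$
\begin{aligned}
EW^2-2d&=E\big[(3\Delta\ell+|\nabla\ell|^2)(\theta_0+Z)\big]\\
&=(3\Delta g+|\nabla g|^2)(\theta_0)+E|\nabla\ell(\theta_0+Z)-\nabla g(\theta_0)|^2.
\end{aligned} \tag{A.2}
$$
Harmlessness therefore implies
$$
3\Delta g+|\nabla g|^2\le0, \tag{A.3}
$$
which says that $u=e^{g/3}$ is superharmonic. For $d\ge3$, the lower bound on $u$ and (A.1) prove (A).

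For $d\le2$, $u$ and hence $g$ are constant. Then (A.2) forces $\nabla\ell=0$, so $m$ is constant. By uniqueness of Laplace transforms, $\pi$ is a multiple of Lebesgue measure.

**Part (B).** The hypothesis includes $p=2$, so (A.3) still holds.

*Step 1: a midpoint inequality.* Completing the square gives
$$
E[e^{v\cdot\tilde\theta}\mid X=x]=e^{v\cdot x+|v|^2/2}\,m(x+v)/m(x).
$$
Set $x=\theta_0+Z$, shift the mean of $Z$ by $v$, and apply Jensen's inequality:
$$
Ee^{v\cdot(\tilde\theta-\theta_0)}
=e^{|v|^2}E\frac{m(\theta_0+Z+2v)}{m(\theta_0+Z+v)}
\ge e^{|v|^2}e^{g(\theta_0+2v)-g(\theta_0+v)}.
$$
Under the flat prior the left side equals $e^{|v|^2}$.

The function $z\mapsto\int e^{t\omega\cdot z/2}d\omega$ is a power series in $|z|^2$ with non-negative coefficients. Harmlessness for all even powers therefore implies
$$
\int\exp\{g(\theta+t\omega)-g(\theta+t\omega/2)\}\,d\omega\le1
\qquad\text{for all }\theta\text{ and }t\ge0. \tag{A.4}
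$$

*Step 2: averaging over rotations.* Conditions (A.3) and (A.4) are convex in $g$ and invariant under rotations. They therefore hold for the rotational average $\bar g$ of $g$.

The radial function $f(r)=\exp\{\bar g(re_1)/3\}$ is positive and superharmonic, so $r^{d-1}f'(r)$ is non-increasing from the value zero. Thus $f'\le0$, and $f'(s)\le(r/s)^{d-1}f'(r)$ for $s\ge r$. Integrating over $s\ge r$ gives
$$
0\le f(r)+\frac{rf'(r)}{d-2}.
$$
Consequently $G(y)=\bar g(e^ye_1)$ satisfies $-3(d-2)\le G'\le0$ on $\mathbb R$.

*Step 3: exponential tilting.* Put
$$
\alpha=\log|e_1+\omega|,\qquad\beta=\log|e_1+\omega/2|,\qquad H(y)=G(y)+a_dy.
$$
By Step 2, $H$ has a finite Lipschitz constant $K$. By the definition of $a_d$, the measure $e^{a_d(\beta-\alpha)}d\omega$ is a probability measure. Write $E_*$ for its expectation. Lemma 1(i) gives $E_*(\beta-\alpha)=J'(a_d)>0$. Also $E_*(\alpha^2+\beta^2)<\infty$, because $a_d<d-1$.

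With $\theta=e^ye_1$ and $t=e^y$, inequality (A.4) for $\bar g$ reads $E_*e^{H(y+\alpha)-H(y+\beta)}\le1$. By Jensen's inequality,
$$
E_*\{H(y+\beta)-H(y+\alpha)\}\ge0.
$$
Integrating over $y\in[0,Y]$ gives
$$
0\le E_*\int_\alpha^\beta\{H(Y+s)-H(s)\}\,ds
\le J'(a_d)\{H(Y)-H(0)\}+K\,E_*(\alpha^2+\beta^2).
$$
So $H$ is bounded below on $[0,\infty)$. Equivalently, $e^{\bar g(x)}\ge c|x|^{-a_d}$ for $|x|\ge1$.

*Step 4: a bound in every direction.* Let $R=|x|\ge1$. The ball of radius $2R$ about $x$ contains the ball $B_R$ of radius $R$ about the origin. Superharmonicity of $u$, Jensen's inequality on spheres and monotonicity of $f$ give
$$
e^{g(x)/3}=u(x)\ge\frac{2^{-d}}{\operatorname{vol}B_R}\int_{B_R}u\ge2^{-d}e^{\bar g(x)/3}.
$$
Together with (A.1), this proves (3.1) for $|x|\ge1$. Positivity and continuity of $m_2$ cover $|x|<1$.

**Part (C).** Under $N_d(0,\sigma^2I)$ errors the baseline MSE is $d(1+\sigma^2)$. Let $\sigma\to0$. Fatou's lemma gives
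$$
d\ge E\big[|\tilde\theta-\theta_0|^2\mid X=\theta_0\big]=d+\frac{\Delta m(\theta_0)}{m(\theta_0)}.
$$
Thus $m$ is superharmonic. So is $m_2=m*\phi_1$, and (C) follows. ∎

## Appendix B. Proof of Theorem 2

Rescaling to $k=1$ replaces $A$ by $A\sqrt k\ge A$. It therefore suffices to treat $k=1$ and all sufficiently large $A\ge1$. Unless stated otherwise, the constants $c,C,N$ and those in the $O$-terms depend only on $a$ and $d$. They may change from line to line.

**The error density.** Since $\phi_1(x)\phi_1(z-x)=\phi_2(z)\phi_{1/2}(x-z/2)$, the density of $\tilde\theta-\theta_0$ is $\phi_2(z)w(z)$, where
$$
w(z)=\pi(\theta_0+z)\,h(\theta_0+z/2),\qquad h=(1/m_1)*\phi_{1/2}.
$$
This is the transition density of the Markov chain of Eaton (1992).

Let $n(t)\propto t^{d-1}e^{-t^2/4}$ be the density of $W_b$. Then $W$ has density $\bar w(t)n(t)$, where $\bar w(t)=\int w(t\omega)\,d\omega$.

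**A uniform expansion.** Put $L(\theta)=(A^2+|\theta|^2)^{1/2}$. This is the restriction of the Euclidean norm on $\mathbb R^{d+1}$, and $L\ge1$. Hence, for real $b$ and multi-indices $j$,
$$
|\partial^jL^b|\le C_{b,j}L^{b-|j|},\qquad \frac1{1+|z|}\le\frac{L(x+z)}{L(x)}\le1+|z|. \tag{B.1}
$$
Each Taylor remainder below is therefore bounded by the indicated power of $L$ at the center of the expansion, times a polynomial in the increment. Odd terms vanish under Gaussian or spherical averaging.

First, $m_1=\pi+\frac12\Delta\pi+O(\pi L^{-4})$. So, for large $A$,
$$
1/m_1=\pi^{-1}-\tfrac12\pi^{-2}\Delta\pi+O(\pi^{-1}L^{-4}).
$$
Convolution with $\phi_{1/2}$ adds $\frac14\Delta(\pi^{-1})$ and a further $O(\pi^{-1}L^{-4})$. Therefore
$$
\pi h=1-\tfrac14\Lambda+O(L^{-4}), \tag{B.2}
$$
where
$$
\Lambda=3\Delta\log\pi+|\nabla\log\pi|^2=-aL^{-4}\{3dA^2+(3d-6-a)|\theta|^2\}. \tag{B.3}
$$

Write $L_0=L(\theta_0)$, $\Lambda_0=\Lambda(\theta_0)$ and $F(z)=\pi(\theta_0+z)/\pi(\theta_0+z/2)$. By (B.2),
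$$
w(z)=F(z)\big\{1-\tfrac14\Lambda(\theta_0+z/2)+O\big(L(\theta_0+z/2)^{-4}\big)\big\}. \tag{B.4}
$$
We have $F(0)=1$ and $\Delta F(0)=\Lambda_0/4$. By (B.1), the fourth derivatives of $F$ and the second derivatives of $F(z)\Lambda(\theta_0+z/2)$ are $O(L_0^{-4}(1+|z|)^N)$. Averaging (B.4) over a sphere gives, for all $t\ge0$,
$$
\bar w(t)=1+\frac{t^2-2d}{8d}\Lambda_0+O\big(L_0^{-4}(1+t)^N\big). \tag{B.5}
$$

Define
$$
D(T)=\Pr(W_b>T)-\Pr(W>T)=\int_0^T(\bar w-1)n\,dt=\int_T^\infty(1-\bar w)n\,dt.
$$
Note that $(tn(t))'=(d-t^2/2)n(t)$. Insert (B.5) into the first integral when $T\le1$ and into the second when $T>1$. This gives
$$
D(T)=Tn(T)\left\{-\frac{\Lambda_0}{4d}+O\big(L_0^{-4}(1+T)^N\big)\right\}. \tag{B.6}
$$
If $a\le3(d-2)$, then (B.3) yields
$$
D(T)\ge L_0^{-4}\,Tn(T)\big\{\tfrac34aA^2-C(1+T)^N\big\}. \tag{B.7}
$$

**Part (A).** We have $EW_b^p-EW^p=\int_0^\infty pT^{p-1}D(T)\,dT$. The ratio $E[W_b^p(1+W_b)^N]/EW_b^p$ is bounded over $0\le p\le p_0$. By (B.7), the risk difference is positive for all $\theta_0$ and all $0<p\le p_0$ once $A$ is large. This proves (A).

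For fixed $p$, (B.6) also gives
$$
\{1+M(1)\}^{-p/2}=\frac{EW^p}{EW_b^p}=1+\frac{p\Lambda_0}{4d}\{1+O(A^{-2})\},
$$
with a constant that may depend on $p$. Since $\Lambda_0=O(A^{-2})$, solving for $M(1)$ and undoing the rescaling gives (4.1).

**Part (B).** Now let $a\le a_d$, so that $a<3(d-2)$. We will find $T_0$, independent of $A$ and $\theta_0$, such that for all large $A$,
$$
\bar w(t)<1\qquad\text{for all }t\ge T_0. \tag{B.8}
$$
This gives $D(T)>0$ for $T\ge T_0$. After enlarging $A$, (B.7) gives $D(T)>0$ for $0<T\le T_0$. Integrating $D$ against $d\rho$ then gives the assertion about losses.

Put $\tau=t/L_0$ and $r=|\theta_0|/L_0\in[0,1)$. The average of $F$ over the sphere $|z|=t$ is
$$
\Psi(\tau,r)=\int\left(\frac12+\frac{2-\tau^2}{4(1+2r\tau\omega_1+\tau^2)}\right)^{a/2}d\omega.
$$
If $\tau\le\sqrt2$, then $L(\theta_0+z/2)\ge L_0-t/2\ge L_0/4$. So (B.4) gives
$$
\bar w(t)\le\Psi(\tau,r)(1+CL_0^{-2}). \tag{B.9}
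$$
We distinguish three ranges of $\tau$.

*Small $\tau$.* The function $\Psi$ is smooth and even in $\tau$ on $|\tau|\le1/2$, $0\le r\le1$. Its coefficient of $\tau^2$ is
$$
\frac{L_0^2\Lambda_0}{8d}\le-\frac{a(3d-6-a)}{8d}<0.
$$
Hence $\Psi\le1-c\tau^2$ for $\tau\le\delta$, where $\delta=\delta(a,d)>0$. By (B.9),
$$
\bar w(t)\le(1-ct^2L_0^{-2})(1+CL_0^{-2}).
$$
This is less than one when $t\ge T_0:=\sqrt{C/c}$.

*The range $\delta\le\tau\le\sqrt2$.* As a function of $r$, the expression in parentheses in $\Psi$ is a sum of log-convex functions. It is therefore log-convex, and its power $a/2$ is convex. By Lemma 1(ii), $\Psi(\tau,1)=J(a,\tau)\le1$. Also
$$
\Psi(\tau,0)=\left(\frac{1+\tau^2/4}{1+\tau^2}\right)^{a/2}\le1-c.
$$
Since $1-r\ge(1-r^2)/2=A^2/(2L_0^2)$, convexity gives
$$
\Psi(\tau,r)\le1-c(1-r)\le1-\frac{cA^2}{2L_0^2}.
$$
By (B.9), $\bar w(t)<1$ for large $A$.

*The range $\tau\ge\sqrt2$.* Here $\Psi\le2^{-a/2}$. Since $L\ge A$, (B.4) gives $\bar w(t)\le2^{-a/2}(1+CA^{-2})$, which is less than one for large $A$.

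This proves (B.8). ∎

## Appendix C. Proof of Theorem 3

Let $S_v$ be the transition semigroup of Brownian motion on the unit sphere. Call an operator $\int S_v\,\mu(dv)$ a *heat mixture* if $\mu$ is a probability measure on $[0,\infty)$. A product of heat mixtures is a heat mixture.

For $\kappa\ge0$, define the von Mises–Fisher operator
$$
V_\kappa f(\omega)=\frac{\int e^{\kappa\omega\cdot\eta}f(\eta)\,d\eta}{\int e^{\kappa\omega\cdot\eta}\,d\eta}.
$$
All these operators are symmetric Markov operators. They commute on $L^1$, since each acts as a scalar on the spherical harmonics of a given degree. Write $\pi_t(\omega)=\pi(t\omega)$.

**Lemma 2.**

*(a) If $K$ is a heat mixture and $f$ is positive and continuous, then $\int (f/Kf)\,d\omega\le1$.*

*(b) If $\pi$ is positive and superharmonic and $0<r<t$, then $\pi_r\ge K\pi_t$ for some heat mixture $K$.*

*(c) If $0<\kappa<\kappa'$, then $V_\kappa=K'V_{\kappa'}$ for some heat mixture $K'$.*

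Part (a) is a relative of the maximum diversity theorem of Leinster and Meckes (2016). The idea of (c) is due to Hartman and Watson (1974) and Pitman and Yor (1981). We include proofs.

*Proof.* Write $K=\int S_v\,\mu(dv)$. Jensen's inequality gives
$$
\frac1{Kf}\le\int\frac{\mu(dv)}{S_vf},\qquad \frac1{S_vf}\le S_{v/2}\left(\frac1{S_{v/2}f}\right).
$$
By symmetry of $S_{v/2}$, we have $\int f\,S_{v/2}(1/S_{v/2}f)\,d\omega=1$. This proves (a).

For the other parts we use the skew-product representation (Itô and McKean, 1965). Brownian motion in $\mathbb R^d$ started away from the origin can be written as
$$
B_u=R_u\Theta_{C_u},\qquad R_u=|B_u|,\qquad C_u=\int_0^uR_y^{-2}\,dy,
$$
where $\Theta$ is a spherical Brownian motion independent of $R$.

For (b), start at $r\omega$ and let $\zeta$ be the hitting time of radius $t$. The Poisson integral inequality gives
$$
\pi(r\omega)\ge E\pi(B_\zeta)=E\,S_{C_\zeta}\pi_t(\omega).
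$$
The law of $C_\zeta$ does not depend on $\omega$, which proves (b).

For (c), start at $\kappa\omega$ and let $\zeta$ be the hitting time of radius $\kappa'$. For a unit vector $\eta$, the martingale $e^{\eta\cdot B_u-u/2}$ is bounded up to time $\zeta$. Optional stopping gives
$$
e^{\kappa\omega\cdot\eta}=\int S_v\big(e^{\kappa'\langle\cdot,\eta\rangle}\big)(\omega)\,\mu(dv),\qquad \mu(dv)=E[e^{-\zeta/2};\,C_\zeta\in dv].
$$
The measure $\mu$ depends on neither $\omega$ nor $\eta$. Integrating against $f(\eta)\,d\eta$ shows that $V_\kappa$ is a constant multiple of $K'V_{\kappa'}$ for a heat mixture $K'$. Taking $f=1$ shows that the constant is one. ∎

**(i) implies (ii).** By translation and rescaling, assume that $\theta_0=0$ and that there is a single spherically symmetric observation $X$. Condition on $|X|=s$, so that $X=s\omega$ with $\omega$ uniform.

Let $\nu$ be the law of $|s\omega+Z|$. This is the conditional law of $W_b$, and it does not depend on $\omega$. In polar coordinates, the law of $W$ given $X=s\omega$ is proportional to $H_t(\omega)\,\nu(dt)$, where
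$$
H_t=V_{st}\pi_t.
$$
Each $H_t$ is positive and continuous.

For $0<r<t$, parts (b) and (c) of Lemma 2 give
$$
H_r=V_{sr}\pi_r\ge K'V_{st}K\pi_t=K'KH_t. \tag{C.1}
$$
When $s=0$, take $K'$ to be the identity. Part (a) now yields the key inequality
$$
\int\frac{H_t}{H_r}\,d\omega\le1\qquad(0<r<t). \tag{C.2}
$$

Fix $T>0$ and put $q=\nu(T,\infty)\in(0,1)$. Let $\nu_+$ and $\nu_-$ be $\nu$ conditioned on $(T,\infty)$ and on $(0,T]$. Put $H_\pm=\int H_t\,\nu_\pm(dt)$. These functions are positive, and they are finite by Assumption 1. Convexity of $x\mapsto1/x$ and (C.2) give
$$
\int\frac{H_+}{H_-}\,d\omega\le\iiint\frac{H_t}{H_r}\,d\omega\,\nu_+(dt)\,\nu_-(dr)\le1. \tag{C.3}
$$

The posterior probability that $W>T$ equals $\psi(H_+/H_-)$, where
$$
\psi(x)=\frac{qx}{qx+1-q}.
$$
The function $\psi$ is concave and strictly increasing. By Jensen's inequality and (C.3), the average of $\psi(H_+/H_-)$ over $\omega$ is at most $\psi(1)=q$. Averaging over $s$ proves (3.2).

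**Strictness.** Suppose that $\pi$ is not constant, and let $\bar\pi(t)=\int\pi_t\,d\omega$. For any $x$, the ball of radius $R+|x|$ about $x$ contains $B_R$. Hence
$$
\pi(x)\ge\left(\frac{R}{R+|x|}\right)^d\bar\pi(R).
$$
It follows that $\lim_{t\to\infty}\bar\pi(t)=\inf\pi$. Since $\pi$ does not attain its infimum, $\bar\pi(t)<\bar\pi(T)\le\bar\pi(r)$ for all $r\le T$ and all large $t$.

For such pairs $(r,t)$, the two sides of (C.1) have different integrals, namely $\bar\pi(r)$ and $\bar\pi(t)$. So (C.2) is strict. These pairs have positive $\nu_-\otimes\nu_+$ measure. Therefore (C.3) is strict for every $s$, and so is (3.2).

**The remaining implications.** Integrating (3.2) against $2T\,dT$ shows that (ii) implies (iii).

Under (iii), the proof of Theorem 1(C) gives $\Delta m_{1/k}\le0$ for every $k$. As $k\to\infty$, $m_{1/k}\to\pi$ in the sense of distributions, so $\Delta\pi\le0$. A distribution with non-positive Laplacian is represented by a superharmonic function (Hörmander, 1990, Section 4.1). This proves (i). ∎

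## Appendix D. Proof of Lemma 1

The variable $|e_1+\omega|$ has density
$$
c_d\,r^{d-2}(1-r^2/4)^{(d-3)/2},\quad0<r<2,\qquad c_d=1/\mathrm B\big(\tfrac12,\tfrac{d-1}2\big). \tag{D.1}
$$

**(i)** By (D.1), $J$ is finite and strictly convex on $[0,d-1)$. It tends to infinity as $a\uparrow d-1$ and is infinite from there on. Also $J(0)=1$. It therefore suffices to show that $J(d-2)<1$.

For $d=3$,
$$
J(1)=\frac14\int_0^2\sqrt{1+2r^2}\,dr<\frac14\int_0^2(1+r)\,dr=1.
$$
For $d\ge4$, (D.1) gives $\int|e_1+\omega|^{2-d}d\omega=1$. Minkowski's inequality in $L^{(d-2)/2}$, applied to (2.1), then gives
$$
J(d-2)^{2/(d-2)}\le\tfrac12+\tfrac14=\tfrac34. \tag{D.2}
$$

**(ii)** Write $\Phi(t)=J(a,t)$. By convexity of $J$, $\Phi(1)\le1$. For $t\ge1$ we have $|e_1+t\omega|\ge|e_1+\omega|$ and $2-t^2\le1$. So (2.1) gives $\Phi(t)\le\Phi(1)$.

The function $\Phi$ is smooth on $[0,1)$. It is continuous at $1$ by dominated convergence, because $|e_1+t\omega|^2\ge t|e_1+\omega|^2$.

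Put $P=|z+e_1|^2$, $Q=|z+2e_1|^2$ and $F=\{Q/(4P)\}^{a/2}$. Then $\Phi(t)$ is the average of $F$ over the sphere $|z|=t$. On this sphere $Q-2P=2-t^2$, and direct differentiation gives
$$
\frac{z\cdot\nabla F}{F}=\frac a2\left(\frac{1-t^2}P-\frac{4-t^2}Q\right),\qquad
\frac{\Delta F}{F}=a(d-2)\left(\frac1Q-\frac1P\right)+\frac{a^2}{PQ}.
$$
Let $I_P$ and $I_Q$ be the spherical averages of $F/P$ and $F/Q$. Then
$$
t\Phi'=\frac a2\{(1-t^2)I_P-(4-t^2)I_Q\},
$$
$$
\Phi''+\frac{d-1}t\Phi'=a(d-2)(I_Q-I_P)+a^2\,\frac{I_P-2I_Q}{2-t^2}.
$$
At a critical point $t\in(0,1)$, the first identity gives $I_P=(4-t^2)\lambda$ and $I_Q=(1-t^2)\lambda$ for some $\lambda>0$. The second identity then becomes
$$
\Phi''(t)=a\lambda\,b(t),\qquad b(t)=a\,\frac{2+t^2}{2-t^2}-3(d-2). \tag{D.3}
$$
The function $b$ is strictly increasing.

Now $\Phi(0)=1$ and $\Delta F(0)=a\{a-3(d-2)\}/4<0$, so $\Phi(t)<1$ for small $t>0$. Suppose that $\Phi$ exceeded one somewhere in $(0,1)$. It would then have an interior maximum at some $t_2$, and its minimum over $[0,t_2]$ would occur at some $t_1\in(0,t_2)$. By (D.3), $b(t_1)\ge0\ge b(t_2)$, which is impossible.

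**(iii)** Let $d\ge4$, $a=a_d$ and $\gamma=d-1-a$. The mean value theorem, Hölder's inequality and (D.2) give
$$
0\le1-2^{-a}\int|e_1+\omega|^{-a}d\omega\le\frac a4J(a-2)\le\frac a4\left(\frac34\right)^{(a-2)/2}.
$$
The right side tends to zero as $d\to\infty$. Evaluating the integral with (D.1), we obtain
$$
2^{2\gamma-d}\,c_d\,\mathrm B\big(\tfrac\gamma2,\tfrac{d-1}2\big)\to1.
$$
The beta function here is at most $2/\gamma$, and $c_d$ is of order $\sqrt d$. Hence $\gamma=O(2^{-d}\sqrt d)$. In particular $\gamma\log d\to0$, so the beta function is asymptotic to $2/\gamma$. Therefore $\gamma\sim2^{1-d}c_d$. ∎
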